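\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}

\title{\bf A Short Proof of Geodesic Convexity and Attainment\\ for the Brascamp-Lieb Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vishnoi and Y\i ld\i z \cite{VY18} showed that two formulations of the Brascamp-Lieb constant are geodesically log-concave, and that for simple data the second has a maximizer, which yields a maximizer of the first.
Their proof combines the theory of matrix geometric means with the characterization of extremizers by Bennett {\em et al.} \cite{BCCT08}.
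We prove both of their theorems in full without either tool.
The two formulations are the partial minima of one potential, modeled on the matrix normal likelihood, which along any geodesic is a sum of exponentials plus an affine function.
Attainment follows from a trace computation showing that the range of any limit of a normalized maximizing sequence is a critical subspace.
No derivative is computed and no determinant is expanded into minors.
\end{abstract}

\section{Introduction}

\paragraph{The Brascamp-Lieb Inequality.}
The inequalities of H\"older, Young, and Loomis-Whitney all belong to a family introduced by Brascamp and Lieb \cite{BL76}.
A member of this family is specified by a list of linear maps and a list of exponents.

\begin{definition}[Brascamp-Lieb Data and Constants]
A \emph{datum} $(B,p)$ consists of surjective linear maps $B_j:\R^n\to\R^{n_j}$ and real numbers $p_j\geq 0$, for $j\in[m]$.
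Its \emph{constant} $\BL(B,p)$ is the least $C\in[0,\infty]$ such that
\begin{equation}\label{eq:BL}
\int_{\R^n}\prod_{j\in[m]} f_j(B_jx)^{p_j}\,dx\leq C\prod_{j\in[m]}\left(\int_{\R^{n_j}}f_j\right)^{p_j}
\end{equation}
for all non-negative integrable $f_j$.
The datum is \emph{feasible} when $\BL(B,p)<\infty$.
\end{definition}

\paragraph{Gaussian Inputs and Simple Data.}
Write $\Sn^d_{++}$ for the real symmetric positive definite $d\times d$ matrices.
Throughout, $X$ ranges over $\Sn^n_{++}$ and $A=(A_j)_{j\in[m]}$ over $\prod_j\Sn^{n_j}_{++}$.
Testing \eqref{eq:BL} on the Gaussians $f_j(y)=\exp(-\pi y^\top A_jy)$ leads to the quantities
\begin{equation}\label{eq:Lieb}
M(A):=\sum_{j\in[m]}p_jB_j^\top A_jB_j,
\qquad
\BL(B,p;A):=\left(\frac{\prod_{j\in[m]}\det(A_j)^{p_j}}{\det M(A)}\right)^{1/2}.
\end{equation}

\begin{theorem}[Gaussians Determine the Constant \cite{Lie90}]\label{thm:gauss}
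For every datum, $\BL(B,p)=\sup_A\BL(B,p;A)$.
\end{theorem}

\noindent
By continuity, the supremum is unchanged if one also admits the semidefinite tuples at which the quotient is defined.
Bennett {\em et al.} \cite{BCCT08} proved that it is attained for the following class of data.

\begin{definition}[Critical Subspaces, Simple Data]
A subspace $V\subseteq\R^n$ is \emph{critical} for a feasible datum if $\dim V=\sum_jp_j\dim(B_jV)$.
A feasible datum is \emph{simple} if it has no critical subspace other than $\{0\}$ and $\R^n$.
\end{definition}

\paragraph{Computation and Geodesic Convexity.}
Garg {\em et al.} \cite{GGOW18} reduced the computation of $\BL(B,p)$ for rational $p$ to operator scaling, a geodesically convex problem \cite{AGLOW18}.
The size of the resulting instance grows with the common denominator of the exponents.
Vishnoi and Y\i ld\i z \cite{VY18} avoided this growth by establishing geodesic convexity in the original dimensions; the conference version of their paper is joint with Sra \cite{SVY18}.

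\paragraph{Our Contribution.}
We give a short, elementary proof of the two main theorems of \cite{VY18}.

\begin{theorem}[Lieb's Formulation; \cite{VY18}, Theorem 1.6]\label{thm:first}
For a feasible datum $(B,p)$, the function $A\mapsto\log\BL(B,p;A)$ is jointly geodesically concave on $\prod_j\Sn^{n_j}_{++}$.
\end{theorem}

\begin{theorem}[The One-Matrix Formulation; \cite{VY18}, Theorem 1.7]\label{thm:second}
For a feasible datum $(B,p)$, put
\[
F(X):=\log\det X-\sum_{j\in[m]}p_j\log\det(B_jXB_j^\top).
\]
\begin{enumerate}
\item $F$ is geodesically concave on $\Sn^n_{++}$.
\item $\sup_XF(X)=2\log\BL(B,p)$. If $X^\star$ maximizes $F$, then $A^\star:=((B_jX^\star B_j^\top)^{-1})_{j\in[m]}$ maximizes $\BL(B,p;A)$.
\item If $(B,p)$ is simple, then $F$ has a maximizer.
\end{enumerate}
\end{theorem}

\noindent
Both theorems are derived from the potential
\begin{equation}\label{eq:E}
E(X,A):=\sum_{j\in[m]}p_j\Big(\tr(A_jB_jXB_j^\top)-\log\det A_j\Big)-\log\det X.
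\end{equation}
The tools are the spectral theorem, the convexity of $e^t$, the inequality $\lambda-\log\lambda\geq1$, and one passage to a convergent subsequence.
Theorem~\ref{thm:gauss} serves only to identify the Gaussian supremum with $\BL(B,p)$, as it does in \cite{VY18}.

The convexity argument adapts observations of Wiesel \cite{Wie12} and Drton {\em et al.} \cite{DKH21} on the matrix normal model, and the computation of $\sup F$ is that of Lehec \cite{Leh14}.
What we add is their combination and a proof of attainment that makes no estimate of the rates at which eigenvalues degenerate.
Section~\ref{sec:earlier} gives the comparison with earlier proofs.

\section{The Positive Definite Cone, its Geodesics, and the Log-Determinant}

\paragraph{Geodesics.}
The Hessian of $-\log\det$ defines the metric $g_P(\nu,\xi)=\tr(P^{-1}\nu P^{-1}\xi)$ on $\Sn^d_{++}$.
Its geodesic from $P$ to $Q$ is
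\[
P\#_tQ:=P^{1/2}(P^{-1/2}QP^{-1/2})^tP^{1/2},\qquad t\in[0,1];
\]
see \cite[Theorem 6.1.6]{Bha07}.
Let $z_1,\dots,z_d$ be orthonormal eigenvectors of $P^{-1/2}QP^{-1/2}$, with eigenvalues $e^{a_1},\dots,e^{a_d}$, and put $u_k:=P^{1/2}z_k$. Then
\begin{equation}\label{eq:geo}
P\#_tQ=\sum_{k\in[d]}e^{ta_k}u_ku_k^\top,
\qquad
\log\det(P\#_tQ)=\log\det P+t\sum_{k\in[d]}a_k.
\end{equation}

\paragraph{Geodesic Convexity.}
On a product of such cones, $\#_t$ acts in each coordinate.

\begin{definition}[Joint Geodesic Convexity]
A function $f$ on a product of positive definite cones is \emph{(jointly) geodesically convex} if $f(P\#_tQ)\leq(1-t)f(P)+tf(Q)$ for all $P,Q$ and $t\in[0,1]$.
Reversing the inequality defines geodesic concavity.
\end{definition}

\paragraph{Trace and Determinant.}
The following classical form of the AM-GM inequality is the only determinant inequality we need.

\begin{lemma}[Variational Formula for $\log\det$]\label{lem:var}
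For $S,Z\in\Sn^d_{++}$,
\[
\tr(SZ)-\log\det Z\geq d+\log\det S,
\]
with equality if and only if $Z=S^{-1}$.
\end{lemma}

\begin{proof}
Sum the inequality $\lambda-\log\lambda\geq1$, which is strict unless $\lambda=1$, over the eigenvalues of $S^{1/2}ZS^{1/2}$.
\end{proof}

\paragraph{Feasibility.}
From here on, $(B,p)$ is a fixed feasible datum.
Each $B_jXB_j^\top$ is positive definite because $B_j$ is surjective.
We also use two standard consequences of feasibility.

\begin{lemma}[Non-Degeneracy and Scaling]\label{lem:feas}
$M(A)$ is positive definite for every $A$, and $\sum_jp_jn_j=n$.
\end{lemma}

\begin{proof}
For Gaussian inputs the left side of \eqref{eq:BL} is $\int\exp(-\pi x^\top M(A)x)\,dx$, which is finite only if $M(A)$ is positive definite.
In that case \eqref{eq:BL} reads $\BL(B,p;A)\leq\BL(B,p)$.
Replacing $A$ by $cA$ multiplies $\BL(B,p;A)^2$ by $c^{\sum_jp_jn_j-n}$.
This factor must stay bounded over $c>0$, so the exponent is zero.
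\end{proof}

\section{Earlier Proofs and the Matrix Normal Model}\label{sec:earlier}

This section describes the closest arguments we know and what we take from them.
None of the results mentioned here is assumed later.

\paragraph{Concavity.}
The proof in \cite{VY18} goes through the extremal characterization of the matrix geometric mean, the action of positive maps on block matrices, and Ando's inequality \cite{And79}, following Sra and Hosseini \cite{SH15}.
One can instead bound a second derivative along a geodesic, as in \cite[Section 5.3.2]{BKRVV23}.
The shortest direct route we know expands $\det(\sum_ke^{ta_k}w_kw_k^\top)$ by the Cauchy-Binet formula and applies H\"older's inequality; this device appears in the work of Barthe \cite{Bar98}.

In statistics, Wiesel \cite{Wie12} observed that the negative log-likelihood of the matrix normal model is jointly geodesically convex.
Like \eqref{eq:E}, it is a bilinear trace minus log-determinants.
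Drton {\em et al.} \cite[Section 2.2]{DKH21} note that convexity survives when one factor is optimized out, and we follow them.
For Theorem~\ref{thm:first} alone, this is about as long as the Cauchy-Binet route.
Its advantage is that it needs neither the expansion nor H\"older's inequality, and that the same two lemmas also give the first two parts of Theorem~\ref{thm:second}.

\paragraph{The Optimal Value.}
In \cite{VY18}, the two formulations are linked by differentiating $F$ and matching its critical points with the extremizers characterized in \cite[Theorem 7.13]{BCCT08}.
Lehec \cite[Section 4]{Leh14} had pointed out that the equality of the two suprema follows from Lemma~\ref{lem:var}.
We use his argument.

\paragraph{Attainment.}
This is the hardest part of Theorem~\ref{thm:second}, and \cite{VY18} imports it from \cite{BCCT08}.
The proof there orders the eigenvalues, selects index sets adapted to the flag of eigenspaces, bounds the associated minors uniformly over orthonormal bases, and telescopes.
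The proof for the matrix normal model \cite[Theorem 3.3]{DKH21} similarly splits a degenerating sequence into scales and tracks determinants across them.

Our main saving is here: we examine a single subspace, the range of the limit, and take one trace.
On the way we show that the limit satisfies an isotropy condition, using the AM-GM mechanism from the analysis of scaling by Garg {\em et al.} \cite{GGOW18} and Bez {\em et al.} \cite{BGT24}.
In rank one, the idea of excluding a singular limit by a subspace condition goes back to Tyler \cite{Tyl87} and Forster \cite{For02}.

\section{Proof of Theorem~\ref{thm:first}}

We need two properties of the potential \eqref{eq:E}: minimizing over either argument produces one of the two formulations, and the potential is convex in both arguments together.

\begin{lemma}[Partial Minima of the Potential]\label{lem:min}
For every $A$ and every $X$, respectively,
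\begin{align}
\min_XE(X,A)&=n-2\log\BL(B,p;A), &&\text{attained at } X=M(A)^{-1},\label{eq:minX}\\
\min_AE(X,A)&=n-F(X), &&\text{attained at } A_j=(B_jXB_j^\top)^{-1}.\label{eq:minA}
\end{align}
\end{lemma}

\begin{lemma}[Joint Geodesic Convexity of the Potential]\label{lem:convex}
$E$ is jointly geodesically convex in $(X,A)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Given tuples $A$ and $A'$, let $X$ and $X'$ be the corresponding minimizers in \eqref{eq:minX}.
By Lemma~\ref{lem:convex}, for $t\in[0,1]$,
\begin{equation}\label{eq:chain}
E(X\#_tX',A\#_tA')\leq(1-t)E(X,A)+tE(X',A').
\end{equation}
By \eqref{eq:minX}, the left side is at least $n-2\log\BL(B,p;A\#_tA')$, and the right side equals $n-2(1-t)\log\BL(B,p;A)-2t\log\BL(B,p;A')$.
\end{proof}

\noindent
It remains to verify the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:min}]
The terms of $E$ that involve $X$ add up to $\tr(M(A)X)-\log\det X$.
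By Lemma~\ref{lem:var}, their minimum is $n+\log\det M(A)$, which gives \eqref{eq:minX}.
By the same lemma, the $j$th bracket in \eqref{eq:E} has minimum $n_j+\log\det(B_jXB_j^\top)$ over $A_j$.
Since $p_j\geq0$ and $\sum_jp_jn_j=n$, this gives \eqref{eq:minA}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
By \eqref{eq:geo}, a geodesic has coordinates $X(t)=\sum_ke^{ta_k}u_ku_k^\top$ and $A_j(t)=\sum_le^{tb_{jl}}v_{jl}v_{jl}^\top$, and their log-determinants are affine in $t$.
The remaining part of $E$ is
\[
\sum_jp_j\tr\big(A_j(t)B_jX(t)B_j^\top\big)=\sum_{j,k,l}p_j\,(v_{jl}^\top B_ju_k)^2\,e^{t(a_k+b_{jl})},
\]
a non-negative combination of exponentials, and hence convex in $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:second}}

Concavity of $F$ comes from exchanging the roles of $X$ and $A$ in the previous section.
For the optimal value, compute $\inf E$ once by \eqref{eq:minA} and once by \eqref{eq:minX}, and apply Theorem~\ref{thm:gauss}:
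\begin{equation}\label{eq:value}
\sup_XF(X)=\sup_A2\log\BL(B,p;A)=2\log\BL(B,p)<\infty.
\end{equation}
For attainment, we show that a maximizing sequence can degenerate only onto a critical subspace.
We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

\begin{proposition}[Limits of Maximizing Sequences]\label{prop:limit}
Let $Y_r\in\Sn^n_{++}$ converge to a matrix $Y$, and suppose that $F(Y_r^2)\to\sup F$.
Then the range $V$ of $Y$ is critical.
\end{proposition}

\begin{proof}
Put $A^{(r)}_j:=(B_jY_r^2B_j^\top)^{-1}$. Then
\[
R_j^{(r)}:=Y_rB_j^\top A_j^{(r)}B_jY_r
\]
is the orthogonal projection onto the range of $Y_rB_j^\top$, and has trace $n_j$.
Along a subsequence, each $R_j^{(r)}$ converges to an orthogonal projection $R_j$, with $\tr R_j=n_j$ and $R_jYB_j^\top=YB_j^\top$.

Since $\sum_jp_jR_j^{(r)}=Y_rM(A^{(r)})Y_r$, the definitions and \eqref{eq:value} give
\[
\log\det\Big(\sum_jp_jR_j^{(r)}\Big)=F(Y_r^2)-2\log\BL(B,p;A^{(r)})\geq F(Y_r^2)-\sup F\longrightarrow0.
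\]
Thus the positive semidefinite matrix $\sum_jp_jR_j$ has determinant at least $1$ and trace $\sum_jp_jn_j=n$.
The equality case of Lemma~\ref{lem:var}, with $S=I$, forces $\sum_jp_jR_j=I$.

Let $W_j$ be the range of $YB_j^\top$.
It lies in $V$, is fixed pointwise by $R_j$, and has dimension $\rank(B_jY)=\dim(B_jV)$. Therefore
\[
\dim V=\sum_jp_j\tr(R_j\Pi_V)\geq\sum_jp_j\tr(R_j\Pi_{W_j})=\sum_jp_j\dim(B_jV).
\]

The reverse inequality is the usual necessary condition for feasibility, which we check for completeness.
For $S\succ0$ and $T\succeq0$, diagonalizing $S^{-1/2}TS^{-1/2}$ shows that $\log\det(S+sT)=\rank(T)\log s+O(1)$ as $s\to\infty$. Hence
\[
F(I+s\Pi_V)=\Big(\dim V-\sum_jp_j\dim(B_jV)\Big)\log s+O(1).
\]
By \eqref{eq:value}, the coefficient of $\log s$ cannot be positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
\emph{Part 1.} Given $X$ and $X'$, let $A$ and $A'$ be the corresponding minimizers in \eqref{eq:minA}.
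Inequality \eqref{eq:chain} holds by Lemma~\ref{lem:convex}.
Its left side is at least $n-F(X\#_tX')$, and its right side equals $n-(1-t)F(X)-tF(X')$.

\emph{Part 2.} The value of the supremum is \eqref{eq:value}.
If $X^\star$ attains it, then Lemma~\ref{lem:min} gives
\[
n-2\log\BL(B,p;A^\star)\leq E(X^\star,A^\star)=n-F(X^\star)=n-2\log\BL(B,p),
\]
so $A^\star$ is a maximizer.

\emph{Part 3.} By Lemma~\ref{lem:feas}, $F(cX)=F(X)$ for all $c>0$.
We may therefore choose $Y_r\in\Sn^n_{++}$ with $\tr\, Y_r=1$ and $F(Y_r^2)\to\sup F$.
A subsequence converges to a positive semidefinite matrix $Y$ of trace $1$.
The range of $Y$ is non-zero, and it is critical by Proposition~\ref{prop:limit}.
For a simple datum it is therefore $\R^n$.
So $Y^2\in\Sn^n_{++}$, and $F(Y^2)=\sup F$ by continuity.
\end{proof}

\begin{thebibliography}{AGLOW18}

\bibitem[AGLOW18]{AGLOW18}
Z.~Allen-Zhu, A.~Garg, Y.~Li, R.~Oliveira, and A.~Wigderson.
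Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing.
In {\em STOC}, 2018.

\bibitem[And79]{And79}
T.~Ando.
Concavity of certain maps on positive definite matrices and applications to Hadamard products.
{\em Linear Algebra Appl.}, 26:203--241, 1979.

\bibitem[Bar98]{Bar98}
F.~Barthe.
On a reverse form of the Brascamp-Lieb inequality.
{\em Invent. Math.}, 134:335--361, 1998.

\bibitem[BCCT08]{BCCT08}
J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao.
The Brascamp-Lieb inequalities: finiteness, structure and extremals.
{\em Geom. Funct. Anal.}, 17:1343--1415, 2008.

\bibitem[BGT24]{BGT24}
N.~Bez, A.~Gauvan, and H.~Tsuji.
A note on ubiquity of geometric Brascamp-Lieb data.
arXiv:2407.21440, 2024.

\bibitem[Bha07]{Bha07}
R.~Bhatia.
{\em Positive Definite Matrices}.
Princeton University Press, 2007.

\bibitem[BKRVV23]{BKRVV23}
B.~Barak, Y.~Kalai, R.~Raz, S.~Vadhan, and N.~K. Vishnoi.
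On the works of Avi Wigderson.
arXiv:2307.09524, 2023.

\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb.
Best constants in Young's inequality, its converse, and its generalization to more than three functions.
{\em Adv. Math.}, 20:151--173, 1976.

\bibitem[DKH21]{DKH21}
M.~Drton, S.~Kuriki, and P.~Hoff.
Existence and uniqueness of the Kronecker covariance MLE.
{\em Ann. Statist.}, 49, 2021. arXiv:2003.06024.

\bibitem[For02]{For02}
J.~Forster.
A linear lower bound on the unbounded error probabilistic communication complexity.
{\em J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem[GGOW18]{GGOW18}
A.~Garg, L.~Gurvits, R.~Oliveira, and A.~Wigderson.
Algorithmic and optimization aspects of Brascamp-Lieb inequalities, via operator scaling.
{\em Geom. Funct. Anal.}, 28:100--145, 2018.

\bibitem[Leh14]{Leh14}
J.~Lehec.
Short probabilistic proof of the Brascamp-Lieb and Barthe theorems.
{\em Canad. Math. Bull.}, 57, 2014. arXiv:1302.2066.

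\bibitem[Lie90]{Lie90}
E.~H. Lieb.
Gaussian kernels have only Gaussian maximizers.
{\em Invent. Math.}, 102:179--208, 1990.

\bibitem[SH15]{SH15}
S.~Sra and R.~Hosseini.
Conic geometric optimization on the manifold of positive definite matrices.
{\em SIAM J. Optim.}, 25:713--739, 2015.

\bibitem[SVY18]{SVY18}
S.~Sra, N.~K. Vishnoi, and O.~Y\i ld\i z.
On geodesically convex formulations for the Brascamp-Lieb constant.
In {\em APPROX/RANDOM}, LIPIcs 116, 25:1--25:15, 2018.

\bibitem[Tyl87]{Tyl87}
D.~E. Tyler.
A distribution-free $M$-estimator of multivariate scatter.
{\em Ann. Statist.}, 15:234--251, 1987.

\bibitem[VY18]{VY18}
N.~K. Vishnoi and O.~Y\i ld\i z.
On geodesically convex formulations for the Brascamp-Lieb constant.
arXiv:1804.04051, April 2018.

\bibitem[Wie12]{Wie12}
A.~Wiesel.
Geodesic convexity and covariance estimation.
{\em IEEE Trans. Signal Process.}, 60:6182--6189, 2012.

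\end{thebibliography}

\end{document}
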